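# Tight Survival Thresholds for Sexual Evolution with Mutation in Dynamic Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehta, Panageas, Piliouras, Tetali and Vazirani studied a haploid sexual population with two genes, $n$ alleles per gene and mutation probability $\tau$. They proved that it can survive in a changing environment if the probability of a change per generation is $O(n\tau/\log n)$. We show that the worst-case threshold under their hypotheses is $\Theta(\sqrt{n\tau})$. If bad alleles are worse than good ones by a fixed margin, as in every fixed instance of their model, the threshold is far higher. It is $\Theta(1/\log(1/\tau))$ for fixed $n$, and $\Theta(1/\log^2(1/n\tau))$ once $n\ge\log(1/n\tau)$. The survival bounds allow adversarial noise and environments that react to the population. The matching examples are five-state Markov chains in which the population dies out almost surely despite mutation.

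## 1 Introduction

How often can the environment change before evolution fails to keep up? Chastain, Livnat, Papadimitriou and Vazirani [CLPV14] described selection in a sexual population as Multiplicative Weight Updates (MWU) in a coordination game. The players are genes, the strategies are alleles, and the common payoff is fitness. Mehta, Panageas, Piliouras, Tetali and Vazirani [MPPTV17] let the fitness matrix follow a Markov chain, and multiplied the population size by the mean fitness in each generation.

In their model no genotype can sustain itself in the long run. Each environment has *good* alleles, whose fitness against a uniformly random partner is at least $1+\beta$, and a few *bad* alleles, which the good ones dominate. Their main theorem says that the population dies out without mutation but can survive with it. The survival half [MPPTV17, Theorem 6.6] requires the probability $p$ of a change of environment to satisfy

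$$p<\frac{n\tau\,\beta\,W_{\min}}{12\ln(2n)},\tag{1}$$

where $W_{\min}$ is the smallest fitness. Thus it asks for mutations to be more frequent than changes of environment.

We show that much less mutation is needed, and we determine how much. Write $\mu=n\tau$ and $L=\ln(1/\mu)$, and regard $\beta$ and the range of fitness values as fixed. The *margin* is the relative amount by which good alleles dominate bad ones.

**Informal Theorem 1:** When $\mu$ is small, a large population survives with probability close to one in each of the following cases.

| Hypotheses | Sufficient condition |
|---|---|
| those of [MPPTV17], any $n$ | $p\le c\sqrt{\mu}$ |
| fixed positive margin, any $n$ | $p\le c/L^2$ |
| fixed positive margin, fixed $n$ | $p\le c/L$ |

The fitness matrices in [MPPTV17] have distinct entries, so every fixed finite family of them falls under the third row. For such a family, (1) asks for $\tau=\Omega(p)$, whereas $\tau=e^{-\Theta(1/p)}$ already suffices. Our proof does not use the Markov property. It therefore also covers environments that respond to the population size, a case raised as an open problem in [MPPTV17].

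The second result is a converse.

**Informal Theorem 2:** If the range of fitness values is a sufficiently wide constant, all three conditions are optimal up to the factor $c$. The second is optimal for every $n\ge L$. Beyond each threshold there is a five-state Markov chain in which the population dies out almost surely despite mutation.

Survival depends on how quickly the population recovers after a change. The main step in bounding that time holds in every coordination game.

**Informal Theorem 3:** In a static environment, MWU with a sufficiently small mutation probability $\tau$ visits an $\epsilon$-Nash equilibrium within $O(\epsilon^{-4}\log^2(1/\tau))$ generations, from every initial state.

The three rows come from one pair of bounds in $n$, $\mu$ and the margin (Corollary 6.6). These bounds leave a gap only when $1\ll n\ll L$ and the margin is much larger than $1/L$. We do not optimize the dependence on $\beta$ or on the range of fitness values.

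**Organization of the paper.** Section 2 reviews earlier work, Section 3 defines the model, and Section 4 outlines the arguments. Theorem 3 is proved in Section 5, and Theorems 1 and 2 in Section 6. Section 7 discusses the assumptions and Section 8 lists open problems. The lemmas are proved in the Appendix.

## 2 Related Work

The closest work is [MPPTV17], which adapts to sexual populations a model of Wolf, Vazirani and Arkin [WVA05]. We know of no improvement of (1) in this model. We use one result from [MPPTV17], quoted as Lemma 3.1, and our Lemma 5.7 follows their argument.

The idea that replacing an allele costs the logarithm of its initial rarity goes back to Haldane [Hal57]. A logarithmic cost per change of environment also appears in Kussell and Leibler's analysis of phenotype switching [KL05]. See [MSS24] for recent slow- and fast-switching expansions. Those models are linear, whereas here the fitness of an allele moves with the other gene. The waiting time for a favorable double mutant is a classical topic for two loci with two alleles each [COBF98, Jai10], and our $\sqrt\mu$ example is a landscape of that type. What we add is that no admissible landscape is slower.

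In online learning, mutation is the fixed-share step of Herbster and Warmuth [HW98]. We use their observation that a floor on the weights lets a better strategy catch up in logarithmic time. Such updates yield welfare guarantees in smooth games with changing players [LST16, FLLST16], and [APFS23] bounds equilibrium gaps in time-varying games. Those guarantees do not say when mean fitness exceeds one. Without a floor, exponential weights can need exponentially many steps to reach an approximate equilibrium of a two-player potential game [APPS26]. That example is a long path of small improvements, as is our $L^2$ example. Ours is built on the minimum-effort game [VBB90] and must work in spite of the floor.

For fixed $n$ we use Kurdyka's method of bounding gradient trajectories by a curve of smallest gradients [Kur98]. Uniform bounds of this kind for polynomials are due to D'Acunto and Kurdyka [DK06].

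## 3 Preliminaries

**Notation:** $\Delta_n$ is the probability simplex, $n\ge2$, and $x(I)=\sum_{i\in I}x_i$. Inequalities between vectors are coordinatewise.

### 3.1 Dynamics: selection, mutation and noise

A state is a pair $z=(x,y)\in\Delta_n\times\Delta_n$ of allele frequencies. A fitness matrix $W$ has entries in $[a,b]$, where $0<a\le1$ and $b\ge2$. The mean fitness is $\Phi(z)=x^TWy$.

The *marginal fitness* of an allele is $(Wy)_i$ in the first gene and $(W^Tx)_j$ in the second. Indexing all $2n$ alleles by $i$, let $r_i(z)$ be the marginal fitness of $i$ minus $\Phi(z)$. Selection maps $z$ to $\hat z$, where
$$\hat z_i=z_i\bigl(1+r_i(z)/\Phi(z)\bigr).$$

Mutation replaces $\hat z_i$ by $(1-n\tau)\hat z_i+\tau$. Noise then adds to each gene a vector with sum zero and entries of absolute value at most $\delta\le\tau/2$. With $\mu=n\tau\in(0,1]$, the next state is

$$x^+=(1-\mu)\hat x+\mu u,\qquad y^+=(1-\mu)\hat y+\mu v,\tag{2}$$

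where $u,v\in\Delta_n$ have all entries in $[\frac{1-\delta/\tau}{n},\frac{1+\delta/\tau}{n}]$.

An adversary may choose the noise. This includes the noiseless case and the random noise of [MPPTV17], where $\delta=o(\tau)$. After one step all frequencies are at least $\tau/2$, so their rule that deletes frequencies below $\delta$ never applies.

Define the total variance of marginal fitness by $\sigma(z)^2=\sum_i z_i\,r_i(z)^2$.

**Lemma 3.1** ([MPPTV17, Lemma 5.1]). *For every state, $\Phi(\hat z)-\Phi(z)\ge\frac{3}{8b}\sigma(z)^2$.*

Together with (2), this gives

$$\Phi(z^+)\ge(1-\mu)^2\Phi(\hat z)\ge(1-\mu)^2\Phi(z).\tag{3}$$

### 3.2 Environments and population size

Fix $\beta\in(0,1]$ and a margin $\gamma\in[0,1]$.

**Definition 3.2.** A matrix with entries in $[a,b]$ is *admissible* if the alleles of each gene $k\in\{1,2\}$ split into a good set $G_k$ and a possibly empty bad set $B_k$ such that:

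- **(A1)** $|G_1|,|G_2|\ge n/2$.
- **(A2)** Every good row and every good column has average at least $1+\beta$.
- **(A3)** Every good row is entrywise at least $1+\gamma$ times every bad row, and likewise for columns.

The survival theorem of [MPPTV17] assumes (A2), (A3) with $\gamma=0$, and $|B_k|\ll\beta n$ in place of (A1). Their model also asks for distinct entries, and for a stationary distribution $\pi$ with

$$\prod_e (W^e_{ij})^{\pi_e}<1\quad\text{for all }i,j.\tag{4}$$

Our survival theorem needs neither of these two conditions. Our extinction examples satisfy both.

Generation $t$ uses an admissible matrix $W(t)$ and has mean fitness $\Phi^t=x(t)^TW(t)y(t)$. The population size obeys $N^{t+1}=N^t\Phi^t$, which is the convention of [MPPTV17] shifted by one generation. The population *survives* if $N^t\ge1$ for all $t$, and otherwise goes *extinct*.

**Definition 3.3.** The environment is *$p$-slow* if, conditionally on the whole history up to time $t$, the probability that $W(t+1)\ne W(t)$ is at most $p$. The *threshold* $p^*$ is the supremum of the $p$ for which a sufficiently large population survives with positive probability in every $p$-slow admissible environment, for every initial state and noise.

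The margin enters our bounds through
$$S=\frac1\gamma\ln\Bigl(1+\frac{\gamma}{\sqrt\mu}\Bigr),\qquad\text{with } S=\frac1{\sqrt\mu}\text{ at }\gamma=0.$$
This decreases in $\gamma$, and $\ln(1+s)\ge s/(1+s)$. Hence

$$\max\Bigl\{\frac L2,\ \frac1{\gamma+\sqrt\mu}\Bigr\}\le S\le\frac1{\sqrt\mu}.\tag{5}$$

For fixed $\gamma>0$ we have $S=\Theta(L)$ as $\mu\to0$.

| Symbol | Meaning |
|---|---|
| $[a,b]$ | range of fitness values |
| $\beta,\ \gamma$ | advantage in (A2), margin in (A3) |
| $\mu=n\tau,\ L=\ln(1/\mu)$ | total mutation rate and its logarithmic scale |
| $S$ | time scale for escaping from bad alleles |
| $\Lambda_n$ | constant of Lemma 5.1, depending only on $n$ |

## 4 Overview of proofs

*Recovery in a static environment.* The proof of (1) credits the rise in fitness to mutation, and uses only that selection does no harm. This takes about $1/\mu$ generations. We use mutation only to seed alleles, and let selection amplify them.

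A seeded allele with a constant advantage would take over in $O(L)$ generations. So the state must move a constant distance in that time. By Lemma 3.1 such a movement raises fitness by $\Omega(1/L)$, so it happens only $O(L)$ times. For fixed $n$, a bound on trajectory length shows that it happens $O(1)$ times.

This argument needs an allele with a constant advantage, and there may be none while both genes consist mostly of bad alleles. In that phase the frequency $g$ of good alleles grows at a rate of roughly $\mu+\gamma g+g^2$ or more. The phase therefore lasts $O(S)$ generations.

*Survival.* Each change of environment costs at most one recovery period. This gives a lower bound on $N^t$ along every trajectory, and a maximal inequality finishes the proof.

*Extinction.* We use two environments to steer the population into a state from which a third environment makes recovery slow. A plateau of bad alleles gives a delay of order $S$. For a delay of order $L\min\{n,L\}$, the two genes take turns climbing a ladder of tiny improvements. Much fitter alleles exist at every rung, but they alternate so quickly that none of them becomes common.

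## 5 Rate of Recovery: Dynamics with Mutation in Fixed Environments

In this section $W$ is fixed, and all statements hold for every initial state and every noise.

### 5.1 Reaching a state that cannot be invaded

Here $W$ need not be admissible. For $\eta$ between its smallest and largest entries $W_{\min}$ and $W_{\max}$, put
$$\phi(\eta)=\min\{\sigma(z):\Phi(z)=\eta\}.$$

**Lemma 5.1.** *For each $n$ there is a finite $\Lambda_n\ge1$ such that $\int_{W_{\min}}^{W_{\max}}d\eta/\phi(\eta)\le\Lambda_n$ for every $n\times n$ matrix $W$.*

Call $z$ *$(\kappa,\ell)$-invadable* if some set $I$ of alleles of one gene has total frequency at least $e^{-\ell}$, and $r_i(z)\ge\kappa$ for all $i\in I$.

**Theorem 5.2** [Main 3]. *There are $c,C>0$, depending only on $a,b$, with the following property. If $0<\kappa\le1$, $\ell\ge1$ and $\mu\le c\kappa^4/\ell^2$, then every run of consecutive $(\kappa,\ell)$-invadable states has length at most*
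$$C\,\frac{\ell}{\kappa^2}\,\min\Bigl\{\frac{\ell}{\kappa^2},\ \Lambda_n\Bigr\}.$$

*Proof.* We use three elementary estimates, the second of which is Cauchy–Schwarz:

$$|r_i(z)-r_i(z')|\le2b\|z-z'\|_1,\qquad\|\hat z-z\|_1\le\frac{\sqrt2\,\sigma(z)}a,\qquad\|z^+-\hat z\|_1\le4\mu.\tag{6}$$

Set $H=\lceil5b\ell/\kappa\rceil$, $d=a\kappa/(32b)$ and $M=H/d$. Write $\sigma_s=\sigma(z(s))$.

*An invadable state forces movement.* Let $z(t)$ be invadable by $I$. We claim that the next $H$ steps have total $\ell_1$-length at least $\kappa/(4b)$. Otherwise $r_i\ge\kappa/2$ throughout these steps for all $i\in I$. For small $c$, each step then multiplies the frequency of $I$ by at least
$$(1-\mu)\bigl(1+\kappa/(2b)\bigr)\ge e^{\kappa/(4b)}.$$
The frequency would end above $1$, which proves the claim.

For small $c$ we also have $4\mu H\le\kappa/(8b)$. So (6) gives

$$\sum_{s=t}^{t+H-1}\sigma_s\ge2d.\tag{7}$$

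*Movement raises a potential.* Define
$$\psi(\eta)=\int_{W_{\min}}^{\eta}\min\{M,1/\phi(\eta')\}\,d\eta'.$$
This function is nondecreasing and $M$-Lipschitz, with values between $0$ and $\min\{bM,\Lambda_n\}$.

Every $z'$ on the segment from $z$ to $\hat z$ satisfies $z'\le(b/a)z$. By Minkowski's inequality and (6),
$$\sigma(z')\le\sqrt{b/a}\;\sigma(z)+2\sqrt2\,b\,\|\hat z-z\|_1\le\frac{5b}a\sigma(z).$$
By continuity of $\Phi$ along the segment, $\phi\le5b\sigma(z)/a$ on $[\Phi(z),\Phi(\hat z)]$. With $c_1=3a/(40b^2)$, Lemma 3.1 now gives
$$\psi(\Phi(\hat z))-\psi(\Phi(z))\ge c_1\min\{M\sigma(z)^2,\sigma(z)\}\ge c_1\bigl(\sigma(z)-1/M\bigr).$$

By (3), mutation and noise lower $\psi(\Phi)$ by at most $2b\mu M$ per step. Summing and using (7),
$$\psi(\Phi^{t+H})-\psi(\Phi^t)\ge c_1d-2b\mu H^2/d\ge c_1d/2,$$
where the last step uses $\mu\le c\kappa^4/\ell^2$ with $c$ small.

Apply this at every $H$-th state of the run. The run has length at most $2H\min\{bM,\Lambda_n\}/(c_1d)$, which is the stated bound. ∎

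After the first step every allele has frequency at least $\tau/2$. Taking $\ell=\ln(2/\tau)$, a state that is not $(\epsilon,\ell)$-invadable then has all $r_i<\epsilon$. It is therefore an $\epsilon$-Nash equilibrium.

**Corollary 5.3.** *If $0<\epsilon\le1$ and $n\tau\ln^2(2/\tau)\le c\epsilon^4$, the dynamics visits an $\epsilon$-Nash equilibrium within $O(\epsilon^{-4}\ln^2(2/\tau))$ generations.*

### 5.2 Reaching mean fitness above one

Now let $W$ be admissible, and put $g_x=x(G_1)$ and $g_y=y(G_2)$. By (A3), selection decreases neither quantity.

**Lemma 5.4.** *There are $C,\mu_0>0$, depending only on $b,\beta$, such that for $\mu\le\mu_0$ some time $t\le CS$ has $\Phi^t\ge1+\beta/2$ or $\max\{g_x,g_y\}\ge1/2$.*

Once good alleles are common in either gene, low fitness implies that an invasion is possible.

**Lemma 5.5.** *Let $\kappa=\beta^2/(1024b)$ and $\mu\le\kappa$. Suppose that all frequencies in $z$ are at least $\tau/2$, that $\max\{g_x,g_y\}\ge1/4$, and that $\Phi(z)\le1+\beta/2$. Then $z$ is $(\kappa,2L)$-invadable.*

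**Theorem 5.6.** *There are $C,\mu_0>0$, depending only on $a,b,\beta$, such that for $\mu\le\mu_0$ we have $\Phi^t\ge1+\beta/4$ for all*
$$t\ge T_{\rm rec}:=\bigl\lceil C\,(S+L\min\{L,\Lambda_n\})\bigr\rceil .$$

*Proof.* We first show that $\Phi$ reaches $1+\beta/2$ by time $T_{\rm rec}$. By Lemma 5.4 we may assume that $\max\{g_x,g_y\}\ge1/2$ at some time $O(S)$.

Each step multiplies $g_x$ and $g_y$ by at least $1-\mu$. So for the next $\lfloor1/(2\mu)\rfloor$ generations, $\max\{g_x,g_y\}\ge1/4$ and all frequencies are at least $\tau/2$. By Lemma 5.5 these states are $(\kappa,2L)$-invadable as long as $\Phi\le1+\beta/2$. By Theorem 5.2 this lasts $O(L\min\{L,\Lambda_n\})$ generations, which is fewer than $\lfloor1/(2\mu)\rfloor$ for small $\mu$. So $\Phi$ reaches $1+\beta/2$ in time.

The initial state was arbitrary. Hence, for any $t\ge T_{\rm rec}$, some time in $[t-T_{\rm rec},t]$ has $\Phi\ge1+\beta/2$. By (3),
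$$\Phi^t\ge(1-\mu)^{2T_{\rm rec}}(1+\beta/2).$$
Since $\mu T_{\rm rec}=O(\sqrt\mu)$ by (5), this is at least $1+\beta/4$ for small $\mu$. ∎

Mutation rates above the constant $\mu_0$ are easier. Here we assume, as [MPPTV17] does, that bad alleles are few and the noise is small.

**Lemma 5.7.** *Suppose that $|B_1|,|B_2|\le\beta n/40$ and $\delta\le\beta\tau/40$. For every $\mu\in(0,1]$, the conclusion of Theorem 5.6 holds with $T_{\rm rec}=2\lceil\mu^{-1}\ln(40/\beta)\rceil$.*

## 6 Changing Environment: Where Does Survival End?

### 6.1 Survival below the threshold

**Theorem 6.1** [Main 1]. *Let $T_{\rm rec}$ be given by Theorem 5.6 or Lemma 5.7, under the respective hypotheses. Put*
$$\lambda=\ln(1+\beta/4),\qquad D=T_{\rm rec}\bigl(\lambda+\ln(1/a)\bigr).$$
*Let $k_t$ be the number of changes of environment up to time $t$. Along every trajectory,*

$$\ln N^t\ge\ln N^0+\lambda t-D(1+k_t).\tag{8}$$

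*If the environment is $p$-slow with $0<p<\lambda/D$, the probability of survival is at least*
$$1-\Bigl(\frac{pD}{\lambda}\Bigr)^{(\ln N^0)/D-1}.$$

*Proof.* Generations $0,\dots,t-1$ form at most $1+k_t$ runs with a constant matrix. In each run, $\ln\Phi\ge\ln a$ for the first $T_{\rm rec}$ generations and $\ln\Phi\ge\lambda$ afterwards. This proves (8).

Let $\theta=\ln(\lambda/(pD))>0$. Given the history up to time $t$, the expectation of $e^{\theta(k_{t+1}-k_t)}$ is at most
$$1+p(e^\theta-1)\le\exp(p\theta e^\theta)=\exp(\theta\lambda/D).$$
So $M_t=\exp(\theta(k_t-\lambda t/D))$ is a nonnegative supermartingale with $M_0=1$.

If $N^t<1$, then (8) gives $M_t>\exp(\theta((\ln N^0)/D-1))$. The maximal inequality $\mathbb P[\sup_tM_t\ge m]\le1/m$ completes the proof. ∎

### 6.2 Extinction above the threshold

In this subsection $\mu$ is below a sufficiently small absolute constant. Fix an absolute constant $w>0$ with

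$$\ln\frac1{4w}>37500\ln100,\tag{9}$$

and put $R=16/w$ and $a_0=\frac w4R^{-198000}$. All that matters about these values is that they do not depend on $n$, $\tau$ or $\gamma$.

**Definition 6.2.** Let $T\ge2$ be an integer. A *trap of length $T$* is a triple $W^1,W^2,W^3$ of matrices with entries in $[a_0,64]$ that satisfy (A1)–(A3) with $\beta=1$ and have the following property. Start anywhere, with any noise. Spend between $T$ and $2T$ generations in $W^1$, then between $T$ and $2T$ generations in $W^2$, and then move to $W^3$. Then $\Phi\le3w$ in each of the first $\lceil T/100\rceil$ generations in $W^3$.

**Lemma 6.3** (Plateau). *For all $n\ge2$ and $\gamma\in[0,1]$ there is a trap of length $\Omega(S)$.*

**Lemma 6.4** (Ladder). *For all $n$ above an absolute constant there is a trap of length $\Omega(L\min\{n,L\})$ with no bad alleles.*

**Theorem 6.5** [Main 2]. *There are absolute constants $C,\mu_1>0$ such that the following holds for all $n\ge2$, $\mu\le\mu_1$ and $\gamma\in[0,1]$. There is an ergodic Markov chain on five environments such that:*

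1. *Each matrix has distinct entries and is admissible with $a=a_0$, $b=100$, $\beta=1$ and margin $\gamma$. Condition (4) holds.*
2. *The probability of a change in each generation is at most $C/(S+L\min\{n,L\})$.*
3. *The population goes extinct almost surely, for every initial size, initial state and noise.*

*Proof.* Take the longer of the two traps. Its length is $T=\Omega(S+L\min\{n,L\})$. When $n$ is too small for Lemma 6.4, the plateau alone has this length, because $S\ge L/2$.

Let $W^4_{ij}=8$ if $i+j$ is even and $W^4_{ij}=a_0$ otherwise. Let $W^5$ be the complementary pattern. All their row and column averages are at least $8/3$, so they are admissible with no bad alleles.

To make the entries distinct, treat each matrix separately. Number its alleles with the bad ones first, and multiply entry $(i,j)$ by $1+\epsilon(ni+j)$. This preserves (A1)–(A3), and the entries are distinct for all but finitely many $\epsilon>0$. The trap property involves a bounded number of generations and compact sets of initial states and noise vectors. By uniform continuity, it persists for small $\epsilon$ with $4w$ in place of $3w$. For small $\epsilon$, all entries also remain below $100$.

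The chain follows the cycle $1\to2\to3\to4\to5\to1$, advancing with probability $1/T$ and otherwise staying put. It is ergodic with uniform stationary distribution. For every genotype, $\prod_eW^e_{ij}\le2a_0\cdot100^4<1$, which gives (4).

The holding times are independent geometric variables with mean $T$. Each lies in $[T,2T]$ with probability at least $e^{-1}-e^{-2}>1/5$, and is at least $T$ with probability greater than $1/3$. Call a tour of the cycle *trapped* if its first two holding times lie in $[T,2T]$ and its third is at least $T$. This has probability at least $1/75$.

Over one tour, $\ln N$ increases by at most
$$(\text{length of the tour})\cdot\ln100-\mathbf 1_{\rm trapped}\cdot\frac T{100}\ln\frac1{4w}.$$
These upper bounds are independent and identically distributed over tours, and their mean is negative by (9). By the strong law of large numbers, $\ln N\to-\infty$ almost surely along the ends of the tours. ∎

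Theorems 6.1 and 6.5 together locate the threshold.

**Corollary 6.6.** *Fix $a\le a_0$, $b\ge100$ and $\beta\in(0,1]$. There are $c,C,\mu_0>0$ such that for all $n\ge2$, $\mu\le\mu_0$ and $\gamma\in[0,1]$,*
$$\frac{c}{S+L\min\{L,\Lambda_n\}}\ \le\ p^*\ \le\ \frac{C}{S+L\min\{L,n\}}.$$
*The lower bound holds for all $a,b$. In particular:*

- *For $\gamma=0$, $p^*=\Theta(\sqrt{n\tau})$ uniformly in $n$.*
- *For fixed $\gamma>0$ and $n\ge L$, $p^*=\Theta(1/L^2)$.*
- *For fixed $\gamma>0$ and fixed $n$, $p^*=\Theta(1/L)$.*

## 7 Discussion of the Assumptions

### 7.1 The parameters

The two sides of Corollary 6.6 have the same order whenever $n$ is bounded, or $n\ge L$, or $\gamma\le1/L$. In the last case $S\ge L^2/4$ for small $\mu$.

Lemma 5.7 gives $T_{\rm rec}=O(1)$ for $\mu\ge\mu_0$. Hence $p\le c\sqrt{n\tau}$ suffices over the whole range of mutation rates in [MPPTV17]. The improvement over (1) is in the dependence on $n$ and $\tau$. Unlike the constant in (1), ours also depends on the largest fitness.

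The bound in Theorem 6.1 is positive when $N^0>e^D$. Some lower bound on $N^0$ is unavoidable, since the population may shrink in its first generations.

### 7.2 The environments

Theorem 6.5 is a worst-case statement, and particular environments may tolerate faster change. It also needs some restriction on $a$, since extinction is impossible when $a=1$. We have made no attempt to find a good value of $a_0$.

Definition 3.2 allows empty bad sets, while [MPPTV17] describes every environment as having some bad alleles. For $\gamma=0$ and $n\ge3$ the plateau example can meet that description too. In $W^1=W^2$ (Appendix A.5), declare one allele with $s_i=2$ bad. In $W^4$ and $W^5$, lower the first row and column to $a_0$ and declare them bad. The other rows and columns keep at least $n/4$ entries equal to $8$. Every environment then has between $1$ and $\lceil\mu n\rceil$ bad alleles per gene, and the proof is unchanged.

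## 8 Conclusion and Open Problems

In this model, mutation need not be as frequent as environmental change. It has to keep alleles present, and selection does the rest. The worst-case delay is of order $\mu^{-1/2}$ without a margin, and of order $L$ or $L^2$ with one. Three questions remain.

- What is the threshold for a fixed margin when $1\ll n\ll L$? We give no explicit bound on $\Lambda_n$.
- What is the optimal dependence on $\beta$, $a$ and $b$, especially under weak selection?
- The model keeps every frequency above $\tau/2$ whatever the population size. How do the thresholds change under binomial sampling, when $N^t\tau$ can fall below one?

## Appendix A: Deferred proofs

### A.1 Proof of Lemma 5.1

We use three standard facts [Dri98, Chapters 3, 6, 7].

1. A semialgebraic family of nonempty sets has a semialgebraic selection.
2. Outside finitely many points, a semialgebraic function on an interval is $C^1$ and the sign ($+$, $0$ or $-$) of its derivative is locally constant.
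3. The sets in a semialgebraic family of finite sets have bounded size.

By the first fact, we can choose a minimizer $z(\eta)$ in the definition of $\phi(\eta)$ that is semialgebraic jointly in $(W,\eta)$. Let $\omega_i(\eta)=\sqrt{z_i(\eta)}\in[0,1]$. By the other two facts, after finitely many points are removed, $[W_{\min},W_{\max}]$ splits into at most $m_n$ intervals on which every $\omega_i$ is $C^1$ and monotone. Here $m_n\ge1$ does not depend on $W$. Thus $\int\|\omega'\|_2\le2nm_n$.

Differentiate $\Phi(z(\eta))=\eta$. The derivatives $z_i'$ sum to zero within each gene, so
$$1=\sum_iz_i'r_i=2\sum_i\omega_i'\,\omega_ir_i\le2\|\omega'\|_2\,\phi(\eta).$$
The lemma follows with $\Lambda_n=4nm_n$. ∎

### A.2 Proof of Lemma 5.4

Let $x_G,x_B,y_G,y_B$ be $x$ and $y$ conditioned on the good or the bad set. Let $\bar x$ and $\bar y$ be uniform on $G_1$ and $G_2$. By (A3), deleting the bad entries of a row or column does not lower its average. Hence

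$$(W\bar y)_i\ge1+\beta\quad(i\in G_1),\qquad(W^T\bar x)_j\ge1+\beta\quad(j\in G_2).\tag{10}$$

The vector $(\bar x-x_B)^TW$ is nonnegative, so

$$(\bar x-x_B)^TWy\ge g_y(\bar x-x_B)^TWy_G\ge g_y\bigl(1+\beta-x_B^TWy_G\bigr).\tag{11}$$

Suppose that $\Phi<1+\beta/2$ and $g_x,g_y<1/2$ at all times $0,\dots,t_2$, where $t_2\le1/(4\mu)$. We show that $t_2=O(bS/\beta)$. Since $S\le\mu^{-1/2}$, this proves the lemma for small $\mu$.

*Seeding.* For $i\in G_1$ put
$$o_i(t)=(1-2\mu)^{-t}\,\frac{x_i}{x(B_1)},\qquad R_i(t)=\frac{(Wy)_i}{x_B^TWy}\ge1+\gamma,$$
with the right sides evaluated at time $t$. Because $x^+(B_1)>1/2$, we have
$$(1-\mu)\hat x(B_1)\ge x^+(B_1)-\mu\ge(1-2\mu)x^+(B_1).$$
Therefore, for $t<t_2$,

$$o_i(t+1)\ge R_i(t)\,o_i(t)+\tau/2.\tag{12}$$

Let $t_1=\lceil4S\rceil$. We may assume $t_1\le t_2$. For $\gamma>0$ we have $(1+\gamma)^{t_1}\ge e^{2\gamma S}=(1+\gamma/\sqrt\mu)^2$. So (12) and (5) give
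$$n\,o_i(t_1)\ge\frac\mu2\sum_{s<t_1}(1+\gamma)^s\ge\sqrt\mu+\frac\gamma2\ge\frac1{2S}.$$
For $\gamma=0$ the same inequalities are immediate.

*Acceleration.* Define
$$X_0=|G_1|\Bigl(\prod_{i\in G_1}o_i\Bigr)^{1/|G_1|},\qquad X_1=\sum_{i\in G_1}o_i,$$
and define $Y_0,Y_1$ in the same way for the second gene. All four are nondecreasing in time. Since $(1-2\mu)^{-t}\le2$, the AM–GM inequality gives $X_0\le X_1\le4g_x$, and likewise $Y_0\le Y_1\le4g_y$. Thus $Z=(X_0X_1Y_0Y_1)^{1/4}$ satisfies
$$Z(t_1)\ge\frac1{4S},\qquad Z\le4\max\{g_x,g_y\}\le2.$$

Consider a time $t\in[t_1,t_2)$, and assume by symmetry that $g_y\ge g_x$. We use $\ln(s/s')\ge(s-s')/b$ for $0<s'\le s\le b$.

- If $x_B^TWy_G\le1+3\beta/4$, then by (12) and (11), $\ln X_0$ increases by at least $(\bar x-x_B)^TWy/b\ge\beta g_y/(4b)$.
- Otherwise $x^TWy_G\ge x_B^TWy_G>1+3\beta/4$, while $x^TWy_B\le\Phi<1+\beta/2$. The quantity $Y_1$ is multiplied by at least $x^TWy_G/x^TWy_B$. So $\ln Y_1$ increases by at least $\beta/(4b)$.

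In both cases $Z^+\ge Z(1+\beta Z/(64b))$. Since $Z\le2$, the value $1/Z$ falls by at least $\beta/(128b)$ per step. It starts at no more than $4S$, so $t_2-t_1\le512bS/\beta$. ∎

### A.3 Proof of Lemma 5.5

Assume by symmetry that $g_y\ge1/4$. Define $k$ by
$$\Phi+k=\max\{\bar x^TWy,\ x_G^TWy,\ x^TW\bar y,\ x^TWy_G\}.$$
We claim that $k\ge\beta^2/128$. We may suppose $k\le\beta/4$, so that $\Phi+k\le1+3\beta/4$.

By (10), $g_x(1+\beta)\le x^TW\bar y\le1+3\beta/4$. Hence $1-g_x\ge\beta/8$, and $x_B$ is defined. Next, $x_B^TWy_G\le x^TWy_G\le1+3\beta/4$. So (11) gives $x_B^TWy\le\Phi+k-\beta/16$. Consequently
$$\Phi=g_x\,x_G^TWy+(1-g_x)\,x_B^TWy\le\Phi+k-\beta^2/128,$$
which proves the claim.

Let $\nu\in\{\bar x,x_G,\bar y,y_G\}$ attain the maximum. Let $I$ be the set of alleles of that gene with $r_i\ge k/2$. Since $r_i\le b$, we have $\nu(I)\ge k/(2b)$. By (A1) and the lower bound $\tau/2$ on frequencies, the frequency vector of that gene is at least $(\mu/4)\nu$. So $I$ has frequency at least $\mu k/(8b)\ge\kappa\mu\ge e^{-2L}$. Also $k/2\ge\kappa$. ∎

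### A.4 Proof of Lemma 5.7

We follow [MPPTV17, Lemmas 6.3 and 6.4]. Let $\theta=\beta/40$ and $t_1=\lceil\mu^{-1}\ln(1/\theta)\rceil$. We have $x^+(B_1)\le(1-\mu)x(B_1)+2\theta\mu$, and likewise for $y$. So from time $t_1$ on, bad alleles have frequency at most $3\theta$ in each gene, before and after selection.

By (2),
$$\Phi(z^+)=(1-\mu)^2\Phi(\hat z)+(1-\mu)\mu\,\hat x^TWv+\mu\,u^TWy^+.$$
From time $t_1$ on, (A2) shows that both $\hat x^TWv$ and $u^TWy^+$ are at least $(1-\theta)(1-3\theta)(1+\beta)\ge1+4\beta/5$. Hence
$$\Phi(z^+)\ge(1-\mu)^2\Phi(z)+\bigl(1-(1-\mu)^2\bigr)(1+4\beta/5).$$
For $t\ge2t_1$ this gives $\Phi^t\ge(1-\theta)(1+4\beta/5)\ge1+\beta/4$. ∎

### A.5 Proof of Lemma 6.3

Both traps use the following estimate.

**Lemma A.1.** *Let $I$ be a set of at least $\mu n$ alleles of one gene. Suppose that at all times each allele in $I$ has at least $16/5$ times the marginal fitness of each allele of that gene outside $I$. Then for $t\ge8L$, every set $J$ of at least $\mu n$ alleles of that gene outside $I$ has frequency at most $4|J|\tau$.*

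*Proof.* Write $s=x(I)$. Selection takes $s$ to at least $16s/(5+11s)$. So $s^+\ge\frac32\min\{s,\frac12\}$ for small $\mu$. At time $1$ we have $s\ge\mu^2/2$. Since $2/\ln(3/2)<5$, it follows that $s\ge1/2$ for all $t\ge5L$.

From then on, $x^+(J)\le\frac12x(J)+\frac32|J|\tau$. For $t\ge8L$ we obtain $x(J)\le2^{1-3L}+3|J|\tau$. Finally, $2^{1-3L}\le\mu^2\le|J|\tau$. ∎

The *reset matrix* for $I$ has entries $s_is_j$, where $s_i=8$ for $i\in I$ and $s_i=2$ otherwise. It is admissible with no bad alleles. If $|I|\ge\mu n$, it satisfies the hypothesis of Lemma A.1 in both genes.

Let $B$ be a set of $\lceil\mu n\rceil\le n/2$ alleles, and let $W^1=W^2$ be the reset matrix for $B$. Put
$$W^3_{ij}=\begin{cases}w&\text{if }i,j\in B,\\(1+\gamma)w&\text{if exactly one of }i,j\text{ is in }B,\\4&\text{otherwise.}\end{cases}$$
This satisfies (A1)–(A3) with $B_1=B_2=B$ and $\beta=1$.

Count time from the entry into $W^3$. Let $g=\max\{g_x,g_y\}$ and $\rho=\gamma+\sqrt\mu\le2$. By Lemma A.1, $g(0)\le4\mu$. Since $\Phi\ge w$,
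$$g^+\le(1+\gamma+4g/w)\,g+\mu.$$
While $g\le w\rho/4$, we therefore have $g^+\le(1+2\rho)g+\mu$ and $\Phi\le2w+4g^2\le3w$.

Let $t^*=\max\{L/10,\ wS/24\}$. We claim that

$$\mu(4+t^*)e^{2\rho t^*}\le w\rho/4.\tag{13}$$

If $t^*=L/10$, the left side is at most $(4+L)\mu^{3/5}\le w\sqrt\mu/4$. Otherwise put $h=1+\ln(1+\gamma/\sqrt\mu)$, so that $\rho S\le h$ and $\mu/\rho^2=e^{2-2h}$. Since $t^*\ge4$, the left side divided by $\rho$ is at most
$$2\,\frac{\mu}{\rho^2}\,(\rho t^*)\,e^{2\rho t^*}\le\frac w{12}\,e^2he^{-h}\le\frac{ew}{12}<\frac w4.$$
This proves (13).

By induction, $g(t)\le\mu(4+t)e^{2\rho t}\le w\rho/4$ for all $t\le t^*$, and hence $\Phi^t\le3w$ at those times. We have a trap of length $T=\lceil80t^*\rceil\ge8L$. ∎

### A.6 Climbing the ladder

We first analyze the ladder in isolation. Its levels are $0,\dots,K$. Even levels belong to the first gene and odd levels to the second. Congruences below are modulo $2$.

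**Lemma A.2.** *Let $K\ge3$ be odd, $A\ge110$, $U=1100AK$ and $\zeta\le10^{-4}/(AK)$. Let $\xi(t)=(\xi_0,\dots,\xi_K)$ be positive, with the coordinates of each parity summing to $1$. Suppose that, within each parity, $\xi_k(t+1)$ is proportional to $\xi_k(t)f_k(t)$, where*

$$f_k(t)=\sum_{j\not\equiv k}\nu_j(t)\Bigl(1+\frac{\min\{j,k\}}K\Bigr),\qquad\nu(t)\ge0,\qquad\|\nu(t)-\xi(t)\|_1\le\zeta.\tag{14}$$

*Suppose also that every $\rho_k=\ln(\xi_{k+2}/\xi_k)$ lies in $[-200A,-A]$ at time $0$. Then there are times $0=t_0<\dots<t_{K-1}$ such that, for $0\le k\le K-2$,*
$$\frac{AK}{10}\le t_{k+1}-t_k\le U,$$
*and*
$$\xi_{k+1}(t)\ge1-2e^{-A/100}\quad\text{whenever}\quad t_k+\frac{AK}{20}\le t\le t_{k+1}.$$

*Proof.* Let $Q_k=\xi_k+\xi_{k+2}+\cdots$, with $Q_k=0$ for $k>K$. Let $t_k$ be the first time at which $Q_{k+1}\ge1/2$. Then $t_0=0$.

We have $1-\zeta\le f_k\le2(1+\zeta)$ and
$$K(f_{k+2}-f_k)=\nu_{k+1}+2\nu_{k+3}+2\nu_{k+5}+\cdots\ge0.$$
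The one-step increment of $\rho_k$ is $\ln(f_{k+2}/f_k)$, and it follows that

$$0\le\ln\frac{f_{k+2}}{f_k}\le\frac{3(Q_{k+1}+\zeta)}K,\qquad\ln\frac{f_{k+2}}{f_k}\ge\frac1{5K}\ \text{ if }Q_{k+1}\ge\frac12.\tag{15}$$

Within a parity, $f_k$ is nondecreasing in $k$. So each step multiplies the odds $Q_{k+2}/(1-Q_{k+2})$ by at least $f_{k+2}/f_k$. Hence every $Q_k$ is nondecreasing in time, and

$$\text{from time }t_k\text{ on, the odds of }Q_{k+2}\text{ grow by a factor of at least }e^{1/(5K)}\text{ per step.}\tag{16}$$

*Stages are not too long.* From time $t_k$ on, every $\rho_j$ with $j\le k$ and $j\equiv k$ gains at least $1/(5K)$ per step. After $\lceil1005AK\rceil\le U$ steps they are all at least $A$, and then $1-Q_{k+2}\le e^{-A}$. Thus $t_{k+1}\le t_k+U$, and $t_k\le kU$.

*Stages are not too short.* We prove by induction on $k\le K-1$ that

$$I_k:=\sum_{t<t_k}Q_{k+1}(t)\le7K,\qquad Q_{k+2}(t)\le e^{-A/2}Q_k(t)\quad\text{for }t\le t_k+\frac{AK}{10}.\tag{17}$$

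The first inequality implies the second. Indeed, let $j\ge k$ with $j\equiv k$, so that $Q_{j+1}\le Q_{k+1}$. For $t\le t_k+AK/10\le KU$, (15) gives
$$\rho_j(t)\le-A+\frac3K\Bigl(7K+\frac{AK}{10}+\zeta KU\Bigr)\le-0.7A+22\le-\frac A2.$$
Summing $\xi_{j+2}\le e^{-A/2}\xi_j$ over these $j$ gives the second inequality. It in turn gives $t_{k+1}>t_k+AK/10$.

Clearly $I_0=0$. Assume (17) up to $k$. The odds of $Q_{k+2}$ are below $1$ before $t_{k+1}$. By (16), the times in $[t_k,t_{k+1})$ therefore contribute at most $(1-e^{-1/(5K)})^{-1}\le6K$ to $I_{k+1}$. Earlier times exist only if $k\ge1$, and they contribute at most
$$e^{-A/2}\sum_{t<t_k}Q_k(t)\le e^{-A/2}(I_{k-1}+U)\le K.$$
So $I_{k+1}\le7K$, which completes the induction.

*One level dominates.* Let $t_k+AK/20\le t\le t_{k+1}$. By (17), $Q_{k+3}(t)\le e^{-A/2}$. For $k\ge1$, the odds of $Q_{k+1}$ are at least $1$ at time $t_k$, so (16) gives $1-Q_{k+1}(t)\le e^{-A/100}$. For $k=0$ we have $Q_1=1$. Since $\xi_{k+1}=Q_{k+1}-Q_{k+3}$, the lemma follows. ∎

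### A.7 Proof of Lemma 6.4

**Parameters.** Put $\theta=1/(26400\ln R)$. Choose an absolute constant $A_0\ge110$ with $16e^{-A_0/100}\le a_0/2$. Let $K$ be the largest odd integer not exceeding $\min\{n/8,\ \theta L/A_0\}$. Set
$$A=\frac{\theta L}K\ge A_0,\qquad\alpha=\frac{10A}L=\frac{10\theta}K,\qquad T=\Bigl\lceil\frac{\theta LK}{20}\Bigr\rceil.$$
For $n$ and $L$ above an absolute constant, $T=\Omega(L\min\{n,L\})$ and $8L\le T\le L^2/2$.

Let $q=\lceil\mu n\rceil$ and $m=q\tau$. Fix a set $P$ of $(K+1)q/2\le n/4$ *ladder* alleles, the same in both genes. Call the other alleles *outside* alleles. Split $P$ into blocks of size $q$. Label the blocks with levels $0,2,\dots,K-1$ in the first gene and $1,3,\dots,K$ in the second.

In this proof $z_k$ denotes the total frequency of level $k$. In $W^2$ and $W^3$ the alleles of level $k$ share one marginal fitness, which we call $F_k$. Put
$$\Gamma_k(s,t)=\prod_{s\le s'<t}\frac{(1-\mu)F_k(s')}{\Phi^{s'}}.$$
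Counting time from the entry into either environment, (2) gives

$$z_k(t)=z_k(0)\,\Gamma_k(0,t)+\sum_{s=1}^tm_k(s)\,\Gamma_k(s,t),\qquad\frac m2\le m_k(s)\le\frac{3m}2.\tag{18}$$

**Step 1: making the ladder rare.** Let $W^1$ be the reset matrix for the outside alleles. By Lemma A.1, on leaving $W^1$ we have $z_k\le4m$ for every $k$. In particular $P$ has frequency at most $\mu$ in each gene.

**Step 2: sorting the levels.** Let $W^2$ equal $4$ on pairs of outside alleles and $64$ on pairs of ladder alleles. On a pair consisting of a level-$k$ allele and an outside allele, let it equal $16e^{-\alpha k}$. All entries are at least $4$, so (A2) holds.

Fix a gene, and let $h$ be the outside frequency in the other gene. Then
$$F_k=16e^{-\alpha k}h+64(1-h).$$
Put $F=16h+64(1-h)$. Since $e^{\alpha K}\le5/4$, we have $F_k\in[\frac45F,F]$, and the outside alleles have a common marginal fitness in $[\frac15F,\frac14F]$. The derivative of $-\ln F_k$ with respect to $k$ lies in $[\alpha h/5,\alpha h]$. Hence

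$$\tfrac25\alpha h\le\ln(F_k/F_{k+2})\le2\alpha h,\qquad F_k\ge e^{-\alpha Kh}F.\tag{19}$$

In each gene the frequency of $P$ at time $t$ is at most $2\mu5^t$, which is below $1/100$ for $t\le L/2$. By Lemma A.1, the outside frequency is at most $4\mu$ for $t\ge8L$. If $T'\in[T,2T]$ is the time spent in $W^2$, it follows that

$$L/3\le\sum_{t<T'}h(t)\le9L.\tag{20}$$

Since $F/5\le\Phi\le F$, each factor of $\Gamma_k$ lies between $(1-\mu)e^{-\alpha Kh}$ and $5$. At times up to $L/2$ it is at least $(1-\mu)\frac{16/5}{1.04}\ge e$. So $\Gamma_k(0,t)\ge e^t$ for $t\le L/2$, while for $L/2<t\le T'$,
$$\Gamma_k(0,t)\ge\tfrac12e^{L/2-9\alpha KL}\ge\tfrac12e^{L/4}.$$
Therefore $\frac15\le\sum_{s=1}^{T'}1/\Gamma_k(0,s)\le1$. By (18),
$$\frac m{10}\le\frac{z_k(T')}{\Gamma_k(0,T')}\le6m.$$
Combining this with (19) and (20), on leaving $W^2$ we have

$$\ln\frac{z_k}{z_{k+2}}\in\Bigl[\frac43A-\ln60,\ 180A+\ln60\Bigr]\subseteq[A,200A].\tag{21}$$

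The outside frequency is then at most $4\mu$ in each gene. Hence $z_0,z_1\ge1/2$, and every level has frequency at least $\frac12e^{-100AK}\ge\mu^{1/4}$.

**Step 3: the slow environment.** Give the outside alleles of each gene signs $+$ and $-$, as evenly as possible. Give the alleles of level $k$ the sign $(-1)^{\lfloor k/2\rfloor}$. Define $W^3$ as follows.

- A pair of ladder alleles of levels $j$ and $k$ has fitness $w(1+\min\{j,k\}/K)$.
- Any other pair has fitness $8$ if the signs agree and $a_0$ if they differ.

Every row and column has at least $n/4$ entries equal to $8$. So (A2) holds with $\beta=1$ and no bad alleles.

Count time from the entry into $W^3$. Let $t^*$ be the first time at which the outside frequency exceeds $\sqrt\mu$ in some gene, or $\lceil L^2\rceil$ if that is earlier. For $t<t^*$ we have $w/2\le\Phi^t\le3w$. It remains to prove that $t^*>T$.

Let $\xi(0)$ be the vector of level frequencies at time $0$, normalized within each gene. Let $\xi$ evolve by the recursion of Lemma A.2, with $\nu(t)=(z_k(t))_k$ for $t<t^*$ and $\nu(t)=\xi(t)$ afterwards. We check the error bound in (14) with $\zeta=\mu^{1/3}$. All implied constants below are absolute.

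Let $t<t^*$. Fix a gene and let $k^*$ be its top level. Up to time $t$ we have $F_k=(1+O(\sqrt\mu))\,wf_k$, $f_k\le f_{k^*}$ and $\Phi\le wf_{k^*}+O(\sqrt\mu)$. So for $s\le t$,
$$\Gamma_{k^*}(0,s)\ge\frac12,\qquad\Gamma_k(s,t)\le2\Gamma_{k^*}(s,t)\le4\Gamma_{k^*}(0,t)\le\frac4{z_{k^*}(0)}\le4\mu^{-1/4}.$$
The sums in (18) therefore total at most $4L^2\mu^{3/4}\le\sqrt\mu$ over the levels of this gene.

The first term in (18) equals $(1+O(L^2\sqrt\mu))\,c(t)\,\xi_k(t)$, where $c(t)$ is the same for all levels of the gene. Summing over these levels shows that $c(t)=1+O(L^2\sqrt\mu)$. Thus
$$\|\nu(t)-\xi(t)\|_1=O(L^2\sqrt\mu)\le\zeta.$$
Together with (21), this shows that Lemma A.2 applies. Its times satisfy $T\le t_{K-1}\le KU<L^2$.

**Step 4: the outside alleles stay rare.** Suppose that $t^*\le t_{K-1}$, and fix an outside allele. Before $t^*$, selection multiplies its frequency by at most $8/(w/2)=R$ per generation.

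The gene and the sign of a level are determined by its residue modulo $4$. So among any four consecutive stages $[t_k,t_{k+1})$ there is one in which level $k+1$ belongs to the other gene and has the opposite sign. By Lemma A.2, if that stage ends by time $t^*$, the allele has marginal fitness at most
$$a_0+8(2e^{-A/100}+\zeta)\le2a_0$$
in at least $AK/20-1\ge AK/30$ of its generations. In those generations the selection factor is at most $4a_0/w$.

Any $\lceil5U\rceil$ consecutive generations before $t^*$ contain four complete consecutive stages. The product of the selection factors over them is therefore at most
$$R^{6U}(4a_0/w)^{AK/30}=1,$$
by the choice of $a_0$. Splitting into such blocks, the product over any interval before $t^*$ is at most $R^{6U}=R^{6600\theta L}=\mu^{-1/4}$.

In each gene the outside frequency starts at no more than $4\mu$, and mutation and noise add at most $\mu$ per generation. At time $t^*$ it is thus at most $(4+L^2)\mu^{3/4}<\sqrt\mu$. Since $t^*\le t_{K-1}<L^2$, this contradicts the definition of $t^*$.

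Hence $t^*>t_{K-1}\ge T$, and $(W^1,W^2,W^3)$ is a trap of length $T$. ∎
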